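# Causal Imitation from a Crowd: a Point Identification Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that cannot see what a demonstrator saw cannot, in general, tell what the demonstrator's actions caused. Ruan et al. (2024) showed that when hidden variables confound both the transitions and the rewards of a Markov Decision Process (MDP), no positive demonstration distribution certifies any imitating policy. This paper shows that pooling a crowd's demonstrations can remove the ambiguity entirely. We assume that each demonstrator applies a softmax rule to one of countably many unknown bounded scores. The inverse temperature, or *skill*, varies continuously among the users of at least one score. Skills and identities are not recorded.

We prove that the trajectories of a finite communicating MDP then determine the interventional law of next states and recorded rewards, under either of two conditions on that score. The first is that some state has a best-scoring action that does not depend on the hidden variable. The second is that there are at least two states, the score reads a finite hidden signal, and it lies outside a Lebesgue-null set. Competing models may use arbitrary hidden variables. When one score is shared, skills are bounded and well spread, and a decision of the first kind is known and has a margin, linear programming learns the dynamics to accuracy $\varepsilon$ from $\mathrm{poly}(1/\varepsilon)$ episodes. The degree of this polynomial must grow with the range of the score.

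## 1 Introduction

A trainee in a hospital watches many physicians. They notice signs that never reach the chart, and some act on those signs more reliably than others. Imitation learning usually treats this uneven quality as a nuisance. We show that it can reveal the causal effects of actions.

The obstacle is unobserved confounding. If a treatment is given mainly when a hidden sign is favorable, its recorded success rate overstates what an imitator would obtain. Causal imitation learning addresses this with knowledge of the causal diagram [18, 8, 14]. Ruan, Zhang, Di and Bareinboim [11] asked what remains possible in an MDP without such structure. They gave robust algorithms for the cases where only the reward or only the transition is confounded. When both are, they proved that every positive demonstration distribution is compatible with an environment in which the expert beats every imitator.

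Limiting the strength of confounding gives bounds [6], but still does not permit consistent evaluation [7]. Point identification has required further structure, such as instruments with additive noise [13], proxies satisfying rank conditions [15], or a confounder that stays fixed during an episode and can be found by clustering [7].

We leave the confounded environment unrestricted and model the demonstrators instead. They follow the softmax, or Boltzmann, rule that is standard in inverse reinforcement learning [10], each with a personal skill [2, 19]. A demonstrator of skill zero would act uniformly at random, and so would run a randomized experiment. The crowd need contain nobody close to that. However, the transition statistics of its members lie on an analytic curve that passes through the randomized experiment. The main difficulty is that skills are unobserved. The learner sees only an unparametrized arc of this curve, and a competing model may parametrize that arc differently.

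Our contributions, summarized in Table 1, are as follows. (1) We prove that the arc nevertheless determines the randomized experiment, under either of two conditions on the score. The learner can then evaluate every policy and decide whether imitation is possible. (2) We extend this to confounders with arbitrary memory, when episodes are grouped by demonstrator. (3) Under quantitative assumptions, we give an estimator with polynomial sample complexity that uses unlabeled episodes. (4) We prove that the exponent must grow at least linearly with the range of the score. Proofs are in Appendices A–C.

| | Finitely many demonstrators | Continuously varying skill |
|---|---|---|
| Memoryless confounders | Not identified (Prop. 1) | Identified (Thm. 1), learnable (Thm. 3) |
| Confounders with memory | Not identified in general (Prop. 1) | Identified from grouped episodes (Thm. 2) |

*Table 1: Results for softmax crowds, each under the conditions of the statement cited.*

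The closest earlier idea is extrapolation across decision makers in econometrics. Arnold, Dobbie and Hull [1] extrapolate from observed judges to one who releases every defendant. Chan, Gentzkow and Yu [3] model differences in diagnostic skill with a parametric latent signal. Here the decision makers are unlabeled, the latent law is unrestricted, and the validity of extrapolation is derived from the choice rule. Analyticity has been used to identify random-coefficient logit models with observed covariates [5], and demonstrator diversity has been used to identify latent actions [12]. Our estimator builds on stable analytic extrapolation [4] and moment estimation for binomial mixtures [16].

### 1.1 Preliminaries

States, actions and outcomes lie in finite sets $\mathcal S,\mathcal X,\mathcal O$, with $A=|\mathcal X|\ge2$. An outcome consists of the next state and anything else that is recorded, such as a reward. A recorded reward in $[0,1]$ can be replaced by a bit with the same mean.

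As in [11], hidden variables $U_1,U_2,\dots$ are i.i.d. and independent of the initial state, and $O_t=f(S_t,X_t,U_t)$. The domain of $U_t$ is an arbitrary measurable space. The target is the interventional kernel
$$\mathcal T(o\mid s,x)=P\big(f(s,x,U)=o\big).$$
It determines the return of every policy that does not observe $U$. The MDP is *communicating* if, under $\mathcal T$, every state can be reached from every other state.

## 2 Challenges of Confounded Crowds

**Definition 1 (Crowd model).** A *score* is a bounded measurable function $q(s,u,x)$. A demonstrator with score $q$ and *skill* $\beta\ge0$ acts according to
$$\pi_\beta(x\mid s,u)=\frac{e^{\beta q(s,u,x)}}{\sum_{x'}e^{\beta q(s,u,x')}}.\tag{1}$$
A *crowd model* consists of an environment, a finite or countable list of scores $q_j$, and a distribution $\nu$ over pairs $(j,\beta)$. For each episode one pair is drawn from $\nu$, independently of the initial state and the hidden variables. Only states, actions and outcomes are recorded.

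Different scores can represent different goals, sensors or misconceptions. A score need not be related to the reward. Each demonstrator is an expert in the sense of [11], once the randomness in (1) is included in the exogenous noise.

For a fixed score, the observed steps of a demonstrator follow the kernel
$$K_\beta(x,o\mid s)=\mathbb E\big[\pi_\beta(x\mid s,U)\,\mathbf 1\{f(s,x,U)=o\}\big].\tag{2}$$
Its *action marginals* are $\sum_oK_\beta(x,o\mid s)$. Note that $K_0=\mathcal T/A$.

### 2.1 Diversity Without Structure

One might hope that having many demonstrators suffices, since their identities form an instrument. It does not.

**Proposition 1.** *Consider any family of demonstrators with arbitrary policies satisfying $\pi_i(x\mid s,u)\ge p>0$. Suppose $\mathcal T(\cdot\mid s_0,x_0)$ is not a point mass. Then there is another environment, with policies also bounded away from zero, in which every demonstrator has the same observed kernel but $\mathcal T(\cdot\mid s_0,x_0)$ is different. In particular, a finite crowd never identifies such a row among crowd models.*

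Identification must therefore use the way in which (1) links the demonstrators. Even that link does not always suffice.

**Example 1.** There is one state and two actions. The score of action 1 minus that of action 0 is a hidden fair sign $\Delta$. With $z=\tanh(\beta/2)$, action 1 is chosen with probability $(1+z\Delta)/2$. Action 0 pays an independent fair bit.

In the first model, action 1 pays $Y=\mathbf 1\{\Delta=1\}$, so $P(X=1,Y=1)=(1+z)/4$. In the second, it pays 1 if $\Delta=1$ and a fair bit otherwise, so this probability is $(3+z)/8$. Let $z$ be uniform on $[0.6,0.8]$ in the first model and on $[0.2,0.6]$ in the second. The episodes have the same law, yet action 1 is worth $1/2$ in one model and $3/4$ in the other.

Now add a second state, visited in alternation, where action 1 always scores one unit more. Its frequency there is $\theta=(1+z)/2$. Plotted against $\theta$, the probability $P(X=1,Y=1)$ at the first state traces a line. Twice the height of that line at $\theta=1/2$ is the true value of action 1.

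In general the line becomes an unknown curve, and the learner may not know which state plays this calibrating role.

## 3 Point Identification for Causal Imitation

### 3.1 Imitation with Unobserved Skills

**Definition 2 (Obvious decision).** A pair $(s^*,x^*)$ is an *obvious decision* for $q$ if, almost surely, $q(s^*,U,x^*)>q(s^*,U,x)$ for all $x\ne x^*$.

Braking at a red light is an example. The size of the advantage may depend on $U$, so even this state may be confounded.

**Theorem 1.** *Let $M$ be a communicating crowd model. Suppose that some score $q_j$ has positive weight and that the skill distribution of its users is not concentrated on a countable set. Assume one of the following.*

*(a) The score $q_j$ has an obvious decision.*

*(b) $|\mathcal S|\ge2$, the score $q_j$ depends on $U$ only through a signal with finite range $\mathcal G$, and $q_j\notin\mathcal N$. Here $\mathcal N\subset\mathbb R^{\mathcal S\times\mathcal G\times\mathcal X}$ is a Lebesgue-null set determined by the law of the signal.*

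*Then every crowd model with the same law of infinite episodes as $M$ has the same interventional kernel $\mathcal T$.*

The hypotheses concern only the true model. The competing model may have any hidden variable, any countable list of scores and any skill distribution. The learner need not know which condition holds, or for which score. Skills may be confined to an arbitrarily short interval, arbitrarily far from zero.

Case (b) covers Boltzmann-rational demonstrators. Suppose their score is the optimal discounted action-value function $Q$ for a personal reward table $r(s,g,x)$, given the signal $g$. The Bellman equation expresses $r$ as a Lipschitz function of $Q$, and Lipschitz maps of $\mathbb R^d$ preserve null sets. So $Q\notin\mathcal N$ for almost every $r$.

The proof shows that one of the competitor's curves $\beta\mapsto K_\beta$ must overlap the true curve. By analyticity it can leave the true curve only through one of the two ends $\beta\to\pm\infty$. In case (a), some action has probability zero at each end, which no softmax demonstrator allows. In case (b), two coordinates approach each end at incommensurable rates, which no analytic curve allows. The competitor's zero-skill point therefore lies on the true curve, and only one point there has uniform action marginals.

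The argument also handles confounders with memory. Fix a horizon $H$ and let one arbitrary variable $U$ contain all the environment's randomness in an episode. Let $S_1=f_0(U)$ and $O_t=f_t(h_t,X_t,U)$, where $h_t$ is the observed history, and allow bounded scores $q_j(h_t,U,x)$. This includes every finite-horizon partially observed MDP with finitely many actions and observations.

**Theorem 2.** *In this setting, suppose that each demonstrator drawn from $\nu$ supplies an infinite group of independent episodes, with score and skill unrecorded. Suppose some score has positive weight and skills not concentrated on a countable set. Suppose also that it satisfies (a) or (b) at the first step, with $\mathcal S$ the set of possible initial states and $U$ conditioned on the initial state. Then, among all crowd models of this form, the law of the groups determines the trajectory law of every history-dependent policy that does not observe $U$.*

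### 3.2 Imitation with Finitely Many Short Episodes

We return to MDPs. For estimation we assume a single score, write $\nu$ for the skill distribution, and impose four conditions.

- **(C1)** Skills lie in $[0,1]$, and $|q(s,u,x)-q(s,u,x')|\le B$ throughout.
- **(C2)** The learner knows a pair $(s^*,x^*)$ with $q(s^*,u,x^*)-q(s^*,u,x)\ge\kappa>0$ for all $u$ and all $x\ne x^*$.
- **(C3)** Every interval $J$ satisfies $\nu(J)\le\Lambda(|J|+1/m)$.
- **(C4)** For every skill in the support of $\nu$, all expected hitting and return times between states are at most an integer $D$.

Condition (C3) holds with $m=\infty$ for a density bounded by $\Lambda$. It also holds, with a constant $\Lambda$, for $m$ equally likely skills evenly spaced in a fixed interval. The learner knows $B,\kappa,\Lambda$.

Let $\theta$ be a demonstrator's probability of choosing $x^*$ at $s^*$. It lies in
$$I=\Big[\tfrac1A,\ \tfrac1{1+(A-1)e^{-B}}\Big].$$
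We regress the demonstrator's kernel on $\theta$ and evaluate the fit at $\theta=1/A$. A short episode does not reveal $\theta$, but it gives unbiased estimates of low-degree polynomials in $\theta$. Let $\psi_j$ be the Chebyshev polynomial of degree $j$, rescaled to $I$.

---

**Algorithm 1: Extrapolation to zero skill**

**Input:** $N$ independent episodes of length $L$; a degree $k$ and a number $\rho>1$, both set in Appendix B.

1. In each episode, let $\xi_1,\dots,\xi_{2k}$ indicate whether $x^*$ was chosen at the first $2k$ visits to $s^*$. Let $Z_s\in\mathbb R^{\mathcal X\times\mathcal O}$ be the indicator vector of the action and outcome at the first later visit to $s$.
2. For a polynomial $p(\theta)=\sum_{i\le2k}p_i\theta^i$, write $[p]=\sum_ip_i\,\xi_1\cdots\xi_i$. For $0\le i,j\le k$, let $\hat G_{ij}$ and $\hat b_{s,i}$ be the averages over episodes of $[\psi_i\psi_j]$ and $[\psi_i]Z_s$. A term counts as zero if its episode lacks the required visits.
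3. For each $s$, solve the following linear program over $\alpha_0,\dots,\alpha_k\in\mathbb R^{\mathcal X\times\mathcal O}$:
$$\min_\alpha\ \max_{i\le k}\Big\|\sum_j\hat G_{ij}\alpha_j-\hat b_{s,i}\Big\|_1\quad\text{subject to}\quad\|\alpha_j\|_1\le4\rho^{-2j}.$$
4. Return as $\hat{\mathcal T}(\cdot\mid s,x)$ a distribution nearest in $\ell_1$ to $A\sum_j\psi_j(1/A)\,\alpha_j(x,\cdot)$.

---

**Theorem 3.** *Assume a single score and (C1)–(C4). There is a constant $C=C(A,B,\kappa,\Lambda)$ such that the following holds for all $\varepsilon,\delta\in(0,1)$. If*
$$m\ge C\log\tfrac2\varepsilon,\qquad L\ge CD\log\tfrac2\varepsilon,\qquad N\ge\big(\tfrac2\varepsilon\big)^{C}\big(|\mathcal O|+\log\tfrac1\delta\big),$$
*then with probability at least $1-\delta$, Algorithm 1 satisfies $\|\hat{\mathcal T}(\cdot\mid s,x)-\mathcal T(\cdot\mid s,x)\|_1\le\varepsilon$ for all $s,x$.*

The bound does not depend on the size or dimension of the hidden variable. Logarithmically many skill levels suffice.

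To obtain a policy, let the unknown reward belong to a class $\mathcal R$ of functions $r(s,x,o)\in[0,1]$. Such rewards are confounded through $o$, and a recorded reward corresponds to a class with one member. Fix a discount $\gamma<1$, an initial distribution and a benchmark $J_E(r)$, such as the crowd's mean return. Write $J(\pi,r)$ for the discounted return of $\pi$, and
$$\mathrm{Gap}(\pi)=\sup_{r\in\mathcal R}\big(J_E(r)-J(\pi,r)\big).$$

**Corollary 1.** *Under the conditions of Theorem 3 with accuracy $\varepsilon(1-\gamma)^2$, let $\hat\pi$ minimize the gap computed from $\hat{\mathcal T}$. With probability at least $1-\delta$, every computed gap is within $\varepsilon/2$ of the true one, and $\mathrm{Gap}(\hat\pi)\le\inf_\pi\mathrm{Gap}(\pi)+\varepsilon$. The infimum is over all policies that do not observe $U$.*

Hidden information may make the benchmark unattainable. If any policy attains it, however, $\hat\pi$ does so up to $\varepsilon$.

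## 4 Lower Bounds

The dependence of the exponent in Theorem 3 on $B$ cannot be removed.

**Theorem 4.** *Let $B\ge6$. Consider single-score models with two states and two actions that satisfy (C1), (C2) and (C4) with $\kappa=1$ and $D=2$. The following hold even if skills are revealed to the learner.*

*(i) For every finite set of skills in $(0,1]$, two such models give identical data but have different optimal actions.*

*(ii) Let skill be uniform on $[1/2,1]$. For all sufficiently small $\varepsilon$, an estimator that attains the accuracy of Theorem 3 with probability $2/3$ in every such model needs at least $(1/\varepsilon)^{B/40}$ transitions.*

Very reliable demonstrators still identify the environment, but they make it expensive to learn.

## 5 Conclusion

A softmax crowd with continuously varying skill identifies a fully confounded communicating MDP whenever it faces one obvious decision. With at least two states, it also does so for almost every score on a finite hidden signal.

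The result has three limits. It relies on the choice rule (1), and Proposition 1 shows that some behavioral restriction is necessary. It recovers rewards only through recorded outcomes. Finally, the exponent in Theorem 3 may be very large: we have not matched it to the lower bound or tested the estimator empirically.

## A Proofs of Identification

**Proof of Proposition 1.** Put $\eta=Ap/2$. Add to the hidden variable a coin that shows heads with probability $\eta$. On tails, use the original environment and the policies $(\pi_i-\eta/A)/(1-\eta)$. All observed kernels are then preserved if the heads branch has observed kernel $\mathcal T/A$.

On heads, let everyone act uniformly and draw outcomes from $\mathcal T$, with one modification at $s_0$. Draw a hidden fair sign $e$ and fix $x_1\ne x_0$. Choose $x_0$ with probability $(1+e/2)/A$ and $x_1$ with probability $(1-e/2)/A$.

Write $t=\mathcal T(\cdot\mid s_0,x_0)$, and take a small nonzero vector $v$ with sum zero, supported on the support of $t$. Draw the outcome of $x_0$ from $t+v$ if $e=1$, and from $t-3v$ if $e=-1$. The observed row is
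$$\tfrac1{2A}\big[\tfrac32(t+v)+\tfrac12(t-3v)\big]=t/A,$$
and the other rows are unchanged. The interventional row of the whole model becomes $t-\eta v$.

For a finite crowd, give each new policy its own score $\log\pi$ and skill 1. This is a crowd model. ∎

**Lemma 1.** *If score differences between actions are at most $B$, then $\beta\mapsto K_\beta$ is holomorphic on the strip $|\operatorname{Im}\beta|<2/B$. There, $\|K_\beta(\cdot,\cdot\mid s)\|_1\le2$.*

*Proof.* For fixed $s,u$, the arguments of the numbers $e^{\beta q(s,u,x)}$ lie in an interval of length less than 2. Projecting on its bisector gives $|\sum_xe^{\beta q}|\ge\cos(1)\sum_x|e^{\beta q}|$. Hence $\pi_\beta$ is holomorphic and $\sum_x|\pi_\beta(x\mid s,u)|\le2$. An average of uniformly bounded holomorphic functions is holomorphic. ∎

Call a real-analytic map $c$ from $\mathbb R$ to kernels a *skill curve* if its action marginals are always positive and are uniform at 0. By Lemma 1, each score gives a skill curve $c(\beta)=K_\beta$, where we also allow negative $\beta$. Call $c$ *rigid* if it has three properties.

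- **(R1)** $c'(\beta)\ne0$ for all $\beta$.
- **(R2)** The action marginals of $c(\beta)$ are uniform at all states only when $\beta=0$.
- **(R3)** No skill curve equals $c\circ h$ on a one-sided neighborhood of a finite point $t_1$, where $h$ is continuous and $|h(t)|\to\infty$ as $t\to t_1$.

**Lemma 2.** *Let $c$ be rigid and let $\tilde c$ be any skill curve. If $c(\beta)\in\tilde c(\mathbb R)$ for uncountably many $\beta$, then $\tilde c(0)=c(0)$.*

*Proof.* By (R1), the fibers of $c$ are discrete, hence countable. The two curves therefore share uncountably many points. For each shared point choose a pair $(\beta,t)$ with $c(\beta)=\tilde c(t)$. The chosen values of $t$ are distinct. An uncountable subset of $\mathbb R^2$ has a non-isolated point, so there are such pairs $(\beta_n,t_n)\to(\beta_0,t_0)$ with $t_n\ne t_0$.

By (R1), some coordinate $c_i$ has an analytic local inverse at $\beta_0$. Put $h=c_i^{-1}\circ\tilde c_i$ near $t_0$. For large $n$ we have $h(t_n)=\beta_n$, so $\tilde c-c\circ h$ vanishes at $t_n$. By the identity theorem it vanishes near $t_0$.

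Extend $h$ analytically to a maximal open real interval. The identity $\tilde c=c\circ h$ holds throughout that interval. Suppose it has a finite endpoint $t_1$. By (R3), there are points $t'_n\to t_1$ such that $h(t'_n)$ converges to a finite $\beta_1$. Then $c(\beta_1)=\tilde c(t_1)$.

Use (R1) to invert a coordinate $c_l$ near $\beta_1$. The function $c_l^{-1}\circ\tilde c_l$ is analytic around $t_1$, and it agrees with $h$ near $t'_n$ for large $n$. It extends $h$ past $t_1$, contradicting maximality.

Thus $h$ is defined on all of $\mathbb R$, and $\tilde c(0)=c(h(0))$. This kernel has uniform action marginals, so (R2) gives $h(0)=0$. ∎

**Lemma 3.** *In case (a) of Theorem 1, the skill curve of $q_j$ is rigid. In case (b), it is rigid outside a null set $\mathcal N$. This remains true if the law of $U$ depends on the state.*

*Proof.* Write $q=q_j$.

*Case (a).* Let $\theta(\beta)=\mathbb E\,\pi_\beta(x^*\mid s^*,U)$. Suppressing the arguments $s^*,U$, we have
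$$\theta'(\beta)=\mathbb E\Big[\pi_\beta(x^*)\sum_x\pi_\beta(x)\big(q(x^*)-q(x)\big)\Big]>0.\tag{3}$$
Since $\theta(0)=1/A$, this gives (R1) and (R2). By dominated convergence, $\theta(+\infty)=1$ and $\theta(-\infty)=0$. A skill curve violating (R3) would thus have a zero action marginal at $t_1$, which is impossible.

*Case (b).* Fix distinct states $s_1,s_2$ and an action $x_0$. Let $\theta_i(\beta)$ be the marginal of $x_0$ at $s_i$. The derivative $\theta_i'(0)$ is a nonzero linear functional of the score table. Put the two hyperplanes $\theta_i'(0)=0$ into $\mathcal N$.

Off these hyperplanes, $\theta_i$ is a bounded nonconstant ratio of finite real exponential sums. Comparing leading terms shows that it has limits at $\pm\infty$, and that
$$\theta_i(\beta)-\theta_i(\pm\infty)\sim a_i^\pm e^{-d_i^\pm|\beta|},\qquad a_i^\pm\ne0,\quad d_i^\pm>0.\tag{4}$$
Add to $\mathcal N$ the scores for which at least one of the following holds:

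1. $\theta_1'$ and $\theta_2'$ have a common nonzero root;
2. $\theta_1-1/A$ and $\theta_2-1/A$ have a common nonzero root;
3. $d_2^+/d_1^+$ or $d_2^-/d_1^-$ is rational.

These sets are Borel. The first two are projections of $\sigma$-compact sets. For the third, $d_i^\pm=-\lim_n n^{-1}\log|\theta_i(\pm n)-\theta_i(\pm\infty)|$ is a Borel function of $q$.

Multiply the scores at $s_2$ by $\lambda>0$. This replaces $\theta_2(\beta)$ by $\theta_2(\lambda\beta)$ and $d_2^\pm$ by $\lambda d_2^\pm$. A nonzero analytic function has countably many roots, so each of conditions 1–3 holds for only countably many $\lambda$. Fubini's theorem, with polar coordinates for the scores at $s_2$, shows that $\mathcal N$ is null.

Outside $\mathcal N$, (R1) and (R2) are immediate. Suppose (R3) fails. By continuity, $h$ tends to $+\infty$ or to $-\infty$. Each $\theta_i(h(t))-\theta_i(\pm\infty)$ then extends analytically across $t_1$ and vanishes there. By (4) it is not identically zero, so its zero has a finite order $n_i\ge1$. Taking logarithms gives
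$$n_i\log|t-t_1|\sim-d_i^\pm|h(t)|,\qquad i=1,2.$$
Hence $d_2^\pm/d_1^\pm=n_2/n_1$ is rational, a contradiction. ∎

**Proof of Theorem 1.** Given the demonstrator, an episode can be generated by reading, at each state $s$, successive entries of an i.i.d. list with law $K(\cdot,\cdot\mid s)$. Here $K$ is that demonstrator's kernel. Each such kernel has the same support as $\mathcal T$, so in $M$ every state is visited infinitely often, almost surely. The same holds in a competing model $\tilde M$ with the same episode law.

In both models, the empirical frequencies along an episode therefore converge to the demonstrator's kernel. So this random kernel has the same law in $M$ and $\tilde M$.

Let $c$ be the skill curve of $q_j$, which is rigid by Lemma 3. In $\tilde M$, the random kernel lies on a countable union of skill curves, which is a Borel set. Thus $c(\beta)$ lies on that union for almost every skill $\beta$ among users of $q_j$. These skills form an uncountable set, so a single curve $\tilde c$ contains $c(\beta)$ for uncountably many $\beta$. Lemma 2 gives $\tilde{\mathcal T}/A=\tilde c(0)=c(0)=\mathcal T/A$. ∎

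**Proof of Theorem 2.** Replace (2) by the trajectory kernel
$$K_\beta(x_{1:H},o_{1:H}\mid s)=\mathbb E\Big[\prod_{t\le H}\pi_\beta(x_t\mid h_t,U)\,\mathbf 1\{f_t(h_t,x_t,U)=o_t\}\ \Big|\ S_1=s\Big],$$
and let action marginals refer to $X_1$. The proof of Lemma 1 shows that this is a skill curve. Lemmas 2 and 3 apply unchanged.

The empirical law of a group converges to its demonstrator's trajectory law. The last paragraph of the preceding proof therefore identifies
$$K_0(x_{1:H},o_{1:H}\mid s)=A^{-H}P\big(o_{1:H}\mid s,\mathrm{do}(x_{1:H})\big).$$
Multiplying by $A^HP(S_1=s)\prod_t\pi(x_t\mid h_t)$ gives the trajectory law of any policy $\pi$. ∎

## B Derivations for Algorithm 1

Constants in this appendix depend only on $A,B,\kappa,\Lambda$. Let $\theta(\beta)$ be as in (3). Let $E_\rho$ be the open Bernstein ellipse of $I$ with parameter $\rho$.

We use three standard facts. On $I$ we have $|\psi_j|\le1$. On $E_\rho$ we have $|\psi_j|\le\rho^j$. A function holomorphic and bounded by $b$ on $E_\rho$ has Chebyshev coefficients of modulus at most $2b\rho^{-j}$ [17, Thm. 8.1].

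**Lemma 4.** *There are constants $\sigma>0$ and $\rho>1$ with the following properties. On $[0,1]$ we have $\theta'\ge\sigma$. For each $s$ there is a series $F_s=\sum_{j\ge0}a_j\psi_j$, with $\|a_j\|_1\le4\rho^{-2j}$, such that $F_s(\theta(\beta))=K_\beta(\cdot,\cdot\mid s)$ for $\beta\in[0,1]$.*

*Proof.* Put $g(z)=1/(1+(A-1)e^{-z})$. For $\beta\ge0$,
$$g(\beta\kappa)\le\pi_\beta(x^*\mid s^*,u)\le g(\beta B).$$
Hence $\theta([0,1])\subseteq I\subseteq\theta([0,B/\kappa])$. On $[0,B/\kappa]$, equation (3) gives
$$\theta'\ge\sigma:=\kappa\big(1-g(B^2/\kappa)\big)/A.$$

Lemma 1 and Cauchy's estimate give $|\theta''|\le4B^2$ for $|\operatorname{Im}\beta|\le1/B$. Put $r=\min\{1/B,\sigma/(8B^2)\}$. Then $\operatorname{Re}\theta'\ge\sigma/2$ on the complex $r$-neighborhood of $[0,B/\kappa]$. This neighborhood is convex, so on it
$$|\theta(\beta)-\theta(\beta')|\ge\tfrac\sigma2|\beta-\beta'|.$$
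Thus $\theta$ is injective there. By Rouché's theorem, its image contains the $(\sigma r/2)$-neighborhood of $I$.

Choose $\rho>1$ so that $E_{\rho^2}$ lies in this last neighborhood, and put $F_s(z)=K_{\theta^{-1}(z)}(\cdot,\cdot\mid s)$. Then $\|F_s\|_1\le2$ on $E_{\rho^2}$. Apply the coefficient bound to $\langle v,F_s\rangle$ for every sign vector $v$. ∎

**Lemma 5.** *For $a>0$ there are $\tau<1$ and $C_1$, depending only on $I,\rho,a$, with the following property. Let $\Phi$ be holomorphic on $E_\rho$ with $|\Phi|\le b$. Suppose $|\Phi|\le\zeta$ at $n$ points of $I$ that are pairwise at least $a/n$ apart. Then $|\Phi|\le b\tau^n+C_1^n\zeta$ on $I$.*

*Proof.* Let $\chi$ map $E_\rho$ conformally onto the unit disc, and set
$$\omega_w(z)=\frac{\chi(z)-\chi(w)}{1-\overline{\chi(w)}\chi(z)}.$$
By compactness, there are $c>0$ and $\tau<1$ with $c|z-w|\le|\omega_w(z)|\le\tau$ for $z,w\in I$. Order the points as $z_1<\dots<z_n$ and define
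$$\Psi(z)=\sum_i\Phi(z_i)\prod_{j\ne i}\frac{\omega_{z_j}(z)}{\omega_{z_j}(z_i)}.$$
The $i$th denominator has modulus at least
$$(ca/n)^{n-1}(i-1)!\,(n-i)!\ge\big(ca/(2e)\big)^{n-1}.$$
Hence $|\Psi|\le b':=n\zeta\,(2e/(ca))^{n-1}$ on $E_\rho$.

The function $\Phi-\Psi$ vanishes at every $z_i$. Dividing out the factors $\omega_{z_i}$ by Schwarz's lemma gives $|\Phi-\Psi|\le(b+b')\tau^n$ on $I$. So $|\Phi|\le b\tau^n+2b'$ on $I$. ∎

**Proof of Theorem 3.** Put $\Gamma=4/(1-\rho^{-1})$. Every series obeying the coefficient bounds of Lemma 4 has $\ell_1$ norm at most $\Gamma$ on $E_\rho$. With $\theta=\theta(\beta)$ and $\beta\sim\nu$, define
$$G_{ij}=\mathbb E[\psi_i(\theta)\psi_j(\theta)],\qquad b_{s,i}=\mathbb E[\psi_i(\theta)F_s(\theta)].$$
Suppose for now that, for all $s$ and all $i,j\le k$,
$$|\hat G_{ij}-G_{ij}|\le\eta,\qquad\|\hat b_{s,i}-b_{s,i}\|_1\le\eta,\qquad\sum_{l>k}4\rho^{-2l}\le\eta.\tag{5}$$

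*Step 1: the fit is accurate on the crowd.* Fix $s$. The true coefficients $a_0,\dots,a_k$ are feasible for the linear program, with objective at most $(\Gamma+2)\eta$. The fitted polynomial $p=\sum_j\alpha_j\psi_j$ therefore satisfies
$$\big\|\mathbb E[\psi_i(\theta)(p-F_s)(\theta)]\big\|_1\le(2\Gamma+3)\eta\qquad(i\le k).$$
Fix a sign vector $v$ and write $\Phi=\langle v,p-F_s\rangle=\sum_j\phi_j\psi_j$. Then $|\Phi|\le2\Gamma$ on $E_\rho$, $\sum_j|\phi_j|\le2\Gamma$, and $\sum_{j>k}|\phi_j|\le\eta$. Consequently
$$\mathbb E\,\Phi(\theta)^2=\sum_j\phi_j\,\mathbb E[\psi_j(\theta)\Phi(\theta)]\le2\Gamma(2\Gamma+3)\eta+2\Gamma\eta=:C_2\eta.$$

*Step 2: the fit is accurate at zero skill.* By Markov's inequality, the set of skills with $|\Phi(\theta(\beta))|\le2\sqrt{C_2\eta}$ has mass at least $3/4$.

Let $n$ satisfy $4\Lambda n\le m$. By (C3), any $n$ intervals of length $1/(4\Lambda n)$ have total mass at most $1/2$. A greedy choice therefore finds $n$ skills in the set that are pairwise at least $1/(8\Lambda n)$ apart. Their images under $\theta$ are at least $\sigma/(8\Lambda n)$ apart.

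Apply Lemma 5 and maximize over $v$. Since $F_s(1/A)=\mathcal T(\cdot\mid s,\cdot)/A$, we obtain
$$\big\|p(1/A)-\mathcal T(\cdot\mid s,\cdot)/A\big\|_1\le2\Gamma\tau^n+2C_1^n\sqrt{C_2\eta}.$$
Choose $n=O(\log(2/\varepsilon))$ so that the first term is at most $\varepsilon/(4A)$. Next choose $\eta=(\varepsilon/2)^{O(1)}$ so that the second is too. Finally choose $k=O(\log(2/\varepsilon))$ to satisfy the last condition in (5). Multiplying by $A$ gives error at most $\varepsilon/2$. Passing to a nearest distribution at most doubles it.

*Step 3: the moments are accurate.* Consider an infinite episode and condition on $\beta$. By the strong Markov property, $\xi_1,\dots,\xi_{2k},Z_s$ are independent, with means $\theta$ and $F_s(\theta)$. The statistics of Algorithm 1 are thus unbiased for $G_{ij}$ and $b_{s,i}$.

The Chebyshev recurrence bounds the sum of the absolute monomial coefficients of $\psi_j$ by $(9/|I|)^j$. Every statistic therefore has norm at most
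$$W=(9/|I|)^{2k}=(2/\varepsilon)^{O(1)}.$$

Each statistic needs at most $2k+1$ successive visits. By (C4) and Markov's inequality, each block of $2D$ steps supplies the next required visit with conditional probability at least $1/2$. The probability that $l$ blocks do not suffice is at most
$$P\big(\mathrm{Bin}(l,\tfrac12)\le2k\big)\le4^k(3/4)^l.$$
With $l=O(\log(2/\varepsilon))$ and $L\ge2Dl+1$, the bias from truncation is at most $\eta/2$.

By Hoeffding's inequality and a union bound over sign vectors, each average is more than $\eta/2$ from its mean with probability at most $2^{A|\mathcal O|}\exp(-N\eta^2/(8W^2))$. There are $(k+1)^2+(k+1)|\mathcal S|$ averages, and $|\mathcal S|\le|\mathcal O|$. The stated $N$ therefore gives (5) with probability at least $1-\delta$. ∎

**Proof of Corollary 1.** Stationary policies realize all discounted occupancy measures [9], so it suffices to consider them. Fix a policy and a reward, with value function $V$. The quantity $r+\gamma V$ lies in $[0,1/(1-\gamma)]$. An $\ell_1$ error of $\varepsilon(1-\gamma)^2$ in the kernel thus changes a Bellman backup by at most $\varepsilon(1-\gamma)/2$. By contraction, returns change by at most $\varepsilon/2$, uniformly over policies and rewards. Both claims follow. ∎

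## C Proof of the Lower Bounds

**A pair of models.** Take a finite sum
$$\Phi(\beta)=\sum_ic_i\tanh(\beta t_i/2),\qquad0<t_i\le B,\tag{6}$$
and a number $\Gamma\ge\max\{1,\sum_i|c_i|\}$. Put $w_0=\sum_i|c_i|/(2\Gamma)$. We build a model $M_\zeta$ for each sign $\zeta$.

The two states alternate. At $s^*$ the score difference is always 1 and the reward is 0. At the other state, action 0 pays an independent fair bit, action 1 pays a hidden bit $Y$, and the score of action 1 minus that of action 0 is $\Delta$. The pair $(\Delta,Y)$ is drawn as follows.

- For each $i$ and each sign $e$, with probability $|c_i|/(4\Gamma)$, set $\Delta=et_i$ and $Y=\mathbf 1\{e=\zeta\operatorname{sign}c_i\}$.
- Otherwise set $\Delta=0$, with $P(\Delta=0,Y=1)=(1-w_0)/2-\zeta/(4\Gamma)$.

This is a valid distribution because $w_0\le1/2$ and $\Gamma\ge1$. Action 1 is worth $1/2-\zeta/(4\Gamma)$. The two models thus have opposite optimal actions, and their kernels differ by $1/\Gamma$ in $\ell_1$ on that row.

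Action 1 is chosen with probability $\frac12+\frac12\tanh(\beta\Delta/2)$. Its marginal is $1/2$ at every skill, and
$$P_\beta(X=1,Y=1)=\frac14+\frac{\zeta\,(\Phi(\beta)-1)}{8\Gamma}.$$
The observed kernels of the two models are therefore within total variation $|\Phi(\beta)-1|/(4\Gamma)$.

**Proof of Theorem 4(i).** For distinct positive $\beta_k$, the functions $t\mapsto\tanh(\beta_kt/2)$ are linearly independent on $(0,B]$. Indeed, a vanishing combination would vanish for all $t$ by analyticity. As $t\to\infty$ we have $\tanh(\beta t/2)=1-(2+o(1))e^{-\beta t}$, so the smallest $\beta_k$ with a nonzero coefficient gives a contradiction.

The vectors $(\tanh(\beta_kt/2))_k$, for $t\in(0,B]$, therefore span the whole space. Some sum (6) equals 1 at every $\beta_k$, and its two models give identical data. ∎

**Proof of Theorem 4(ii).** We construct a sum (6) that is extremely close to 1 on $[1/2,1]$ and has moderate coefficients. Put $n=\lfloor B/6\rfloor$ and fix $\ell\ge2$. Write $w=(1-\beta)/(1+\beta)\in[0,1/3]$.

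*Step 1: a rational approximation of 1.* Consider the Poisson kernel
$$\mathcal P(w,\alpha)=\frac{1-w^2}{1-2w\cos\alpha+w^2}=1+2\sum_{k\ge1}w^k\cos k\alpha.$$
Choose $\alpha_1,\dots,\alpha_\ell\in[\pi/3,2\pi/3]$ whose cosines are evenly spaced from $-1/2$ to $1/2$. Let $L_j$ be the Lagrange polynomials for these cosines, and put $a_j=\pi^{-1}\int_0^\pi L_j(\cos\alpha)\,d\alpha$. Since $\cos k\alpha$ is a polynomial of degree $k$ in $\cos\alpha$,
$$\sum_ja_j\cos k\alpha_j=\mathbf 1\{k=0\}\qquad(0\le k<\ell).$$
The product formula for $L_j$ gives
$$\sum_j|a_j|\le\sum_j\frac{(3(\ell-1)/2)^{\ell-1}}{(j-1)!\,(\ell-j)!}\le(3e)^{\ell-1}\le9^\ell.$$
Hence $\Psi(\beta)=\sum_ja_j\mathcal P(w^n,\alpha_j)$ satisfies $|\Psi-1|\le3\cdot9^\ell3^{-n\ell}$ on $[1/2,1]$.

*Step 2: partial fractions.* The series for $\mathcal P$ gives
$$\mathcal P(w^n,\alpha)=\frac1n\sum_{r=0}^{n-1}\mathcal P\Big(w,\frac{\alpha+2\pi r}n\Big).$$
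For $\alpha=\alpha_j$, each angle $\omega$ on the right is at distance at least $\pi/(3n)$ from $\pi\mathbb Z$. With $R(y)=y/(1+y^2)$, direct substitution gives
$$\mathcal P(w,\omega)=\frac2{|\sin\omega|}\,R\big(\beta\,|\cot(\omega/2)|\big).$$
Therefore $\Psi(\beta)=\sum_ib_iR(\beta v_i)$, where $0<v_i\le6n/\pi$ and $\sum_i|b_i|\le3n9^\ell$.

*Step 3: conversion to softmax terms.* The classical partial fraction expansion of $\tanh$ reads
$$\tanh\frac{\pi y}2=\frac4\pi\sum_{k\text{ odd}}\frac1kR(y/k).$$
Since $|R(y)|\le|y|$, the double series in Möbius inversion converges absolutely. With $\mu$ the Möbius function, we get
$$R(y)=\frac\pi4\sum_{k\text{ odd}}\frac{\mu(k)}k\tanh\frac{\pi y}{2k}.$$
Keep the terms with $k\le3^{n\ell}$. For $0\le y\le6n/\pi$, the error is at most $3n3^{-n\ell}$. The retained coefficients have absolute sum at most $3n\ell$.

Substituting into $\Psi$ gives a sum $\Phi$ of the form (6), because $\pi v_i/k\le6n\le B$. We may take $\Gamma=9n^2\ell9^\ell$, and
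$$|\Phi-1|\le12n^29^\ell3^{-n\ell}\quad\text{on }[1/2,1].$$

*Step 4: indistinguishability.* At every skill in $[1/2,1]$, the observed kernels of $M_+$ and $M_-$ are within total variation $3^{-n\ell}$. Couple the two models step by step, using the same skills. Data sets containing $N'$ transitions are then within total variation $N'3^{-n\ell}$.

Take $\ell=\lfloor\log_{27}(1/\varepsilon)\rfloor$. For small $\varepsilon$ we have $2\Gamma<27^\ell\le1/\varepsilon$, so an $\varepsilon$-accurate estimate distinguishes the two models. Success with probability $2/3$ in both requires total variation at least $1/3$. Thus
$$N'\ge3^{n\ell-1}\ge3^{-n-1}(1/\varepsilon)^{n/3}.$$
Since $n/3\ge B/36$, this exceeds $(1/\varepsilon)^{B/40}$ for all sufficiently small $\varepsilon$. ∎
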